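# MARGINAL FUNCTIONS AND LINEAR IMAGES OF CONES WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when a single small linear perturbation can replace the compactness hypotheses of nonconvex asymptotic analysis. Let $X$ be a reflexive space that is asymptotically uniformly convex of power type $p$, and let $s=1/(p-1)$. Consider lower semicontinuous minimization problems on $X$ with Lipschitz dependence on a parameter. If the parameter space is $\sigma$-compact and has $s$-dimensional Hausdorff measure zero, then after a generic linear perturbation all the coercive problems of the family are well-posed. Suppose moreover that $X$ contains $\ell^p$. Then the exponent $s$ is best possible, and for $p\le2$ the condition on the measure is necessary. In these spaces, every closed cone with free disposal has a closed image under a generic linear map into $\mathbb R^m$ if and only if $m<s+2$. In a Hilbert space, all points of a generic translate of a line have a nearest point in a given closed set; in $\ell^2$ this fails for planes.

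## 1. INTRODUCTION

Asymptotic cones serve mainly to prove that a linear image of an unbounded set is closed, or that an infimum over such a set is attained and depends continuously on the data. Luc and Penot [10] developed these uses for nonconvex sets in normed spaces. Their Theorem 5.1 gives continuity and attainment for a marginal function when a recession function is positive and the feasible sets are boundedly and asymptotically compact. Their Lemma 4.2 gives conditions, such as asymptotic compactness together with a condition on the kernel, for the equality
$$\operatorname{Rec}(L(A))=L(\operatorname{Rec}(A)).$$
For a closed cone $A$, this equality says exactly that $L(A)$ is closed. In infinite dimensions these compactness hypotheses are severe, and [10] ends by asking what can be gained from weak topologies. The obstacle is that closed nonconvex sets are seldom weakly closed.

For one problem there is a classical remedy. By the work of Stechkin [13], Ekeland and Lebourg [6] and Stegall [14], a generic linear perturbation restores the existence of solutions in suitable spaces. Baire's theorem extends this to countably many problems. However, a marginal function or a linear image involves uncountably many problems, and the same perturbation must serve for all of them. The parametric principles of Georgiev [7], Deville and Procházka [3] and Veselý [15] address another question, since they assume convexity and let the perturbation vary with the parameter. Generic closedness of linear images is known in finite dimensions for convex cones (Borwein and Moors [1]), convex sets (Dinh and Pham [5]) and semialgebraic sets (Dinh, Jelonek and Pham [4]).

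We determine how large a family one perturbation can serve. In $\ell^p$, $1<p\le2$, the answer for a $\sigma$-compact metric parameter space $\Omega$ is the following alternative.

- If $\mathcal H^{1/(p-1)}(\Omega)=0$, then for every Lipschitz family a generic perturbation makes all the coercive problems well-posed.
- Otherwise there is a Lipschitz family of superlinear growth for which *every* perturbation leaves $\mathcal H^{1/(p-1)}$-almost all the problems without a solution.

For $p>2$ the critical Hausdorff dimension is still $1/(p-1)$. It doubles when the dependence on the parameter is semiconcave. These results give the exact range of $m$ in which nonconvex cones with free disposal have generically closed images in $\mathbb R^m$.

Section 2 contains the definitions and a perturbation lemma for finitely many problems. Marginal functions are treated in Section 3. In Section 4 we construct the families which show that the results are sharp. Section 5 deals with linear images, and the last section records what remains open.

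## 2. Well-posed problems

In what follows $X$ is a real Banach space with closed unit ball $B_X$, $(\Omega,d)$ is a nonempty metric space, and $\mathcal H^t$ is the $t$-dimensional Hausdorff measure. We fix $p\in(1,\infty)$ and put
$$s:=\frac1{p-1},\qquad q:=\frac p{p-1}=s+1 .$$
A property is *generic* if it holds outside a meagre set. The following notions will be used.

a) The space $X$ has *property* $(A_p)$ if it is reflexive and, for some equivalent norm and some $c>0$,
$$\liminf_n\|x+u_n\|^p\ge\|x\|^p+c\liminf_n\|u_n\|^p$$
whenever $x\in X$ and $u_n\to0$ weakly. This is the form of asymptotic uniform convexity of power type $p$ (see [8]) that we need. The space $\ell^p$ has this property.

b) Put $N(x):=\|x\|^p/p$. The space $X$ has *property* $(U_p)$ if, for some equivalent norm and some $c>0$,
$$N(z+v)\ge N(z)+g(v)+cN(v)\qquad(z,v\in X,\ g\in\partial N(z)).$$
This amounts to uniform convexity of power type $p$ [16], and it implies $(A_p)$. Hilbert spaces have $(U_2)$, and $L^r$, $1<r<\infty$, has $(U_p)$ with $p=\max(2,r)$.

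c) For a function $F$ with values in $\mathbb R\cup\{\infty\}$ and finite infimum, let $S_\delta(F):=\{x:F(x)\le\inf F+\delta\}$. For a set $E$, let $\beta(E)$ be the supremum of those $\varepsilon>0$ for which $E$ has an infinite $\varepsilon$-separated subset, with $\beta(E)=0$ if there are none. Put
$$\gamma(F):=\inf_{\delta>0}\beta(S_\delta(F)).$$
A lower semicontinuous $F$ on $X$ is *well-posed* if $\gamma(F)=0$. In this case every minimizing sequence is totally bounded, so it has a subsequence converging in norm to a minimizer. In particular $S_0(F)$ is nonempty and compact.

d) The function $F$ is *coercive* if $\liminf_{\|x\|\to\infty}F(x)/\|x\|>0$. In finite dimensions this means that the recession function of $F$ is positive off the origin.

e) A function $f:\Omega\times X\to\mathbb R\cup\{\infty\}$ is a *Lipschitz family* if each $f(w,\cdot)$ is proper, lower semicontinuous and bounded below on bounded sets, and if for some $C>0$
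$$f(w,x)\le f(w',x)+C\,d(w,w')(1+\|x\|)\qquad(w,w'\in\Omega,\ x\in X).\tag{1}$$

No convexity and no weak lower semicontinuity are assumed.

**Lemma 2.1.** *Let $f$ be a Lipschitz family and let $f(w_0,\cdot)$ be coercive. Then the following assertions hold:*

*i) for $w$ near $w_0$, the functions $f(w,\cdot)$ are coercive and the sets $S_1(f(w,\cdot))$ lie in a fixed ball;*

*ii) $w\mapsto\inf f(w,\cdot)$ is finite and Lipschitz near $w_0$;*

*iii) $w\mapsto\gamma(f(w,\cdot))$ is upper semicontinuous at $w_0$;*

*iv) if $f(w_0,\cdot)$ is well-posed, then the map $w\mapsto S_0(f(w,\cdot))$ is upper continuous at $w_0$, that is, each open set containing its value at $w_0$ contains its values at nearby points.*

*Proof.* There are $a>0$ and $b$ such that $f(w_0,x)\ge2a\|x\|-b$ on $X$. Fix $x_0$ with $f(w_0,x_0)<\infty$. For $d(w,w_0)\le a/C$, inequality (1) gives
$$f(w,x)\ge a\|x\|-a-b,\qquad \inf f(w,\cdot)\le f(w_0,x_0)+a(1+\|x_0\|).$$
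This proves i), with some ball $RB_X$. On that ball $f$ is $C(1+R)$-Lipschitz in $w$ wherever it is finite. We obtain ii), and also
$$S_\delta(f(w,\cdot))\subseteq S_{\delta+2C(1+R)d(w,w_0)}(f(w_0,\cdot))\qquad(0\le\delta\le1).$$
This inclusion gives iii). If $f(w_0,\cdot)$ is well-posed, each open set containing its minimizers contains $S_\delta(f(w_0,\cdot))$ for some $\delta>0$. Hence the inclusion gives iv) as well. □

**Lemma 2.2.** *Let $F:X\to\mathbb R\cup\{\infty\}$ be proper. For generic $g\in X^*$, either $F-g$ is coercive or $\inf(F-g)=-\infty$.*

*Proof.* The sets $D_k:=\{g:F-g\ge-k\}$, $k\in\mathbb N$, are closed, so their boundaries are nowhere dense. If $D_k$ contains the closed ball of radius $a$ about $g$, then $F-g\ge a\|\cdot\|-k$. □

The next lemma is the source of the exponent $s$. Subtracting a power of the norm is a familiar device in variational principles (compare [2], [6]). Here the norm is evaluated at a weighted sum of the unknowns of several problems.

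**Lemma 2.3.** *Assume that $X$ has $(A_p)$, and let $R,\varepsilon>0$. There is a constant $C_0$ with the following property. Let $F_1,\dots,F_k$ be real functions, bounded below, on a nonempty set $B\subseteq RB_X$, and let $r_1,\dots,r_k>0$. Then there is $g\in X^*$ with*
$$\|g\|\le C_0\Big(\sum_j r_j^s\Big)^{1/s}$$
*such that none of the sets $S_{r_j}(F_j-g)$ has an infinite $\varepsilon$-separated subset. If $X$ has $(U_p)$, one may require that these sets have diameter at most $\varepsilon$.*

*Proof.* We use the norm provided by a) or b). Choose $K>2p\,c^{-1}(2/\varepsilon)^p$ and put $m_j:=(Kr_j)^s$, so that $m_j^{p-1}=Kr_j$. The function
$$J(x_1,\dots,x_k):=\sum_jm_jF_j(x_j)-N\Big(\sum_jm_jx_j\Big)$$
is bounded below on $B^k$. Choose $(x_j)$ at which $J$ is within $\min_jm_jr_j$ of its infimum. Let $z:=\sum_jm_jx_j$ and $g\in\partial N(z)$. Then
$$\|g\|=\|z\|^{p-1}\le R^{p-1}K\Big(\sum_jr_j^s\Big)^{1/s}.$$

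Put $D(v):=N(z+v)-N(z)-g(v)\ge0$. Replacing only $x_j$ by a point $x\in B$ in $J$, we find
$$D(m_j(x-x_j))\le m_j\big[(F_j-g)(x)-(F_j-g)(x_j)\big]+m_jr_j .$$
Therefore
$$D(m_j(x-x_j))\le2m_jr_j\qquad\text{for }x\in S_{r_j}(F_j-g).\tag{2}$$

Suppose that $S_{r_j}(F_j-g)$ contains an $\varepsilon$-separated sequence $(u_n)$. Passing to a subsequence, we may assume that it has a weak limit $u\in X$ and that $\|u_n-u\|\ge\varepsilon/2$. Property $(A_p)$ at the point $z+m_j(u-x_j)$ yields
$$\liminf_nD(m_j(u_n-x_j))\ge D(m_j(u-x_j))+\frac cp\Big(\frac{m_j\varepsilon}2\Big)^p>2m_jr_j,$$
which contradicts (2). Under $(U_p)$ one has $D\ge cN$, and (2) gives $\|x-x_j\|<\varepsilon/2$ directly. □

## 3. Marginal functions

Given a Lipschitz family $f$ and $g\in X^*$, define the marginal function and the solution map by
$$\varphi_g(w):=\inf_{x\in X}\,[f(w,x)-g(x)],\qquad \Sigma_g(w):=\{x:f(w,x)-g(x)=\varphi_g(w)\}.$$
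By (1), the domain of $f(w,\cdot)$ does not depend on $w$. When $\Omega$ is an open convex subset of $\mathbb R^l$, we call $f$ *semiconcave* if for each $R$ there is $C_R$ such that $f(\cdot,x)-C_R|\cdot|^2$ is concave for all $x$ in this domain with $\|x\|\le R$. Affine dependence on $w$ is a particular case. So is $C^2$ dependence with second derivatives bounded uniformly for bounded $x$.

**Theorem 3.1.** *Assume that $X$ has $(A_p)$, that $f$ is a Lipschitz family, and that one of the following conditions holds:*

*a) $\Omega$ is $\sigma$-compact and $\mathcal H^s(\Omega)=0$;*

*b) $\Omega$ is an open convex subset of $\mathbb R^l$ with $l<2s$, and $f$ is semiconcave.*

*Then a generic $g\in X^*$ has the following properties at every $w\in\Omega$ for which $f(w,\cdot)-g$ is coercive:*

*i) $f(w,\cdot)-g$ is well-posed, so that $\varphi_g(w)$ is attained and $\Sigma_g(w)$ is compact;*

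*ii) $\varphi_g$ is Lipschitz near $w$, and $\Sigma_g$ is upper continuous at $w$;*

*iii) in case a), if $X$ has $(U_p)$, the set $\Sigma_g(w)$ is a singleton.*

*Proof.* Lemma 2.1 applies to $f(w,x)-g(x)$ with parameter $(w,g)\in\Omega\times X^*$. In particular ii) follows from i).

Choose a countable family of nonempty compact sets $Q\subseteq\Omega$ such that each point of $\Omega$ lies in members of arbitrarily small diameter. By Lemma 2.1 and compactness, the sets
$$U_Q:=\{g:f(w,\cdot)-g\text{ is coercive for all }w\in Q\},$$
$$U_{Q,\varepsilon}:=\{g\in U_Q:\gamma(f(w,\cdot)-g)<2\varepsilon\text{ for all }w\in Q\}$$
are open. It suffices to prove that $U_{Q,\varepsilon}$ is dense in $U_Q$. Indeed, the union of the sets $U_Q\setminus U_{Q,1/n}$ is then meagre. Moreover, whenever $f(w,\cdot)-g$ is coercive, one has $g\in U_Q$ for some $Q$ containing $w$.

Let $g_0\in U_Q$. Replacing $f$ by $f-g_0$, we may assume that $g_0=0$. By Lemma 2.1 and compactness there is $R$ such that, for all $w\in Q$ and all small $g$, the set $S_1(f(w,\cdot)-g)$ lies in
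$$B:=RB_X\cap\operatorname{dom}f(w,\cdot).$$
Thus all our functions may be restricted to $B$.

In case a), put $C_1:=C(1+R)$. Cover $Q$ by finitely many balls with centers $w_j\in Q$ and radii $\rho_j>0$, with $\sum\rho_j^s$ as small as we please. Apply Lemma 2.3 to $F_j:=f(w_j,\cdot)$ and $r_j:=3C_1\rho_j$. The resulting functional $g$ is as small as we please. If $w\in Q$ lies in the $j$th ball and $\delta\le\min(1,C_1\rho_j)$, then
$$S_\delta(f(w,\cdot)-g)\subseteq S_{r_j}(F_j-g).$$
Hence $g\in U_{Q,\varepsilon}$. Under $(U_p)$ the whole argument, including Lemma 2.1 iii), remains valid with the diameter in place of $\beta$. This proves iii).

In case b), subtracting $C_R|w|^2$ changes none of the sets $S_\delta$. So we may assume that, on a bounded open convex set $O$ with $Q\subseteq O\subseteq\Omega$, the functions $f(\cdot,x)$, $x\in B$, are concave and have a common Lipschitz constant $C_1$. For $v\in\mathbb R^l$ consider the Moreau regularization in the parameter,
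$$F_v(x):=\sup_{w'\in O}\big[f(w',x)-\tfrac12|w'-v|^2\big]\qquad(x\in B).$$
Let $w\in Q$, and let $\pi$ be a supergradient of $f(\cdot,x)$ at $w$, so that $|\pi|\le C_1$. Taking $w'=w$ on the one hand, and using $f(w',x)\le f(w,x)+\langle\pi,w'-w\rangle$ on the other, we obtain
$$0\le F_v(x)-f(w,x)+\tfrac12|w-v|^2\le\tfrac12|w-\pi-v|^2 .\tag{3}$$

For $h\in(0,1)$ choose an $h$-net $(v_j)$ of the $C_1$-neighborhood of $Q$ with $O(h^{-l})$ points. Apply Lemma 2.3 to the functions $F_{v_j}$ with $r_j:=h^2$. Since $\sum r_j^s=O(h^{2s-l})$, the resulting $g$ tends to $0$ with $h$. Given $w\in Q$ and $x\in S_{h^2/2}(f(w,\cdot)-g)$, choose $j$ such that $|w-\pi-v_j|\le h$. By (3),
$$(F_{v_j}-g)(x)\le\varphi_g(w)-\tfrac12|w-v_j|^2+h^2\le\inf(F_{v_j}-g)+h^2 .$$
Thus $S_{h^2/2}(f(w,\cdot)-g)$ is covered by finitely many sets, none of which has an infinite $\varepsilon$-separated subset. Again $g\in U_{Q,\varepsilon}$. □

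We now pass to moving feasible sets. The next result is a generic counterpart of [10, Theorem 5.1] for Lipschitz data, with both compactness hypotheses removed. The feasible sets may be unbounded and nonconvex, and their asymptotic cones may vary with $w$.

**Corollary 3.2.** *Assume that $X$ has $(A_p)$ and that $\Omega$ is $\sigma$-compact with $\mathcal H^s(\Omega)=0$. Let $M$ be a set-valued map from $\Omega$ to $X$ with nonempty closed values such that $\operatorname{dist}(x,M(w))$ satisfies (1). Let $f$ be a real-valued Lipschitz family that is $\kappa$-Lipschitz in $x$. Then a generic $g\in X^*$ has the following property. At every $w$ for which $f(w,\cdot)-g$ is coercive on $M(w)$, the marginal function*
$$w\longmapsto\inf_{x\in M(w)}[f(w,x)-g(x)]$$
*is continuous and attained, and its solution map is compact-valued and upper continuous.*

*Proof.* Choose $g$ satisfying the conclusion of Theorem 3.1 for all the families
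$$f_k(w,x):=f(w,x)+k\operatorname{dist}(x,M(w)),\qquad k\in\mathbb N.$$
Fix $k$ with $\theta:=k-\kappa-\|g\|>0$. If $x'\in M(w)$ and $\|x-x'\|\le\operatorname{dist}(x,M(w))+\eta$, then
$$f_k(w,x)-g(x)\ge f(w,x')-g(x')+\theta\|x-x'\|-k\eta .$$
It follows that the penalized and the constrained problems have the same value and the same solutions for every $w$. It also follows that the first is coercive whenever the second is. □

For nearest points we obtain the following strengthening of Stechkin's theorem [13] in Hilbert spaces.

**Corollary 3.3.** *Let $A$ be a nonempty closed subset of a Hilbert space $H$.*

*i) If $E\subseteq H$ is $\sigma$-compact and $\mathcal H^1(E)=0$, then for generic $z\in H$ every point of $z+E$ has a unique nearest point in $A$.*

*ii) Let $\omega$ be a $C^2$ map from an open interval to $H$ with bounded first and second derivatives, for instance a line. Then for generic $z\in H$ every point $z+\omega(t)$ has a nearest point in $A$.*

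*Proof.* Here $p=2$ and $s=1$. Use the function equal to $\|x\|^2-2\langle w,x\rangle$ on $A$ and to $\infty$ elsewhere, with $w\in E$ or $w=\omega(t)$, and write $g=2\langle z,\cdot\rangle$. □

## 4. Families with few solutions

Our examples attach a new coordinate direction to each term of a dense sequence. This pattern occurs in the examples of Preiss and Tišer [12] and of Matoušek and Matoušková [11] on Fréchet differentiability. The sharp exponent comes from the next lemma.

One may think of $b_n$ below as a water level. At step $n$ the perturbation raises a peak of height $|g_n|$ above the current level. The water must then rise enough to keep the visible peaks small in total, while remaining a finite convex function of $g$.

Let us call an exponent $t$ *admissible* if $t>s$, or if $t=s$ and $p\le2$.

**Lemma 4.1.** *There are convex functions $0=b_0\le b_1\le\cdots$ on $\ell^q$, with $b_n$ depending only on $g_1,\dots,g_n$, such that $b(g):=\lim_n b_n(g)\le\|g\|^q$ and the numbers*
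$$\lambda_n(g):=\big(b_{n-1}(g)+|g_n|-b(g)\big)_+$$
*satisfy*
$$\lambda_n(g)\le\min(1,|g_n|),\qquad\sum_n\lambda_n(g)^t\le C_t\tag{4}$$
*for every admissible $t$. The constant $C_t$ does not depend on $g$, and $C_t=1$ when $p\le2$.*

*Proof.* Suppose first that $p\le2$, so that $s\ge1$. Define recursively $\tau_n:=b_{n-1}+|g_n|$ and
$$b_n:=\min\Big\{h\ge b_{n-1}:\ \sum_{k\le n}(\tau_k-h)_+^s\le1\Big\}.$$
The two inequalities in this formula describe the epigraph of $b_n$. By induction they are convex constraints on $(g,h)$, because $u\mapsto u_+^s$ is convex and nondecreasing. Hence $b_n$ is convex.

Put $E_n(h):=\sum_{k\le n}(\tau_k-h)_+^q$. For $b_{n-1}\le h<b_n$ one has
$$-E_n'(h)=q\sum_{k\le n}(\tau_k-h)_+^s>1 .$$
Consequently
$$b_n+E_n(b_n)\le b_{n-1}+E_n(b_{n-1})=b_{n-1}+E_{n-1}(b_{n-1})+|g_n|^q .$$
By induction $b_n\le\|g\|^q$. Since $b\ge b_n$, we have $\sum_{k\le n}\lambda_k^s\le1$ for every $n$, and (4) follows.

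Suppose now that $p>2$, and take $b_n:=\sum_{k\le n}|g_k|^q$. If $\lambda_n>0$, then $\sum_{k\ge n}|g_k|^q<|g_n|$, and in particular $0<|g_n|<1$. For $j\ge1$ let
$$I_j:=\{n:\lambda_n>0,\ 2^{-j}<|g_n|\le2^{1-j}\}.$$
Applying the preceding inequality to the first element of $I_j$, we get $|I_j|2^{-jq}\le2^{1-j}$, that is, $|I_j|\le2^{1+js}$. Hence
$$\sum_n\lambda_n^t\le2^{1+t}\sum_j2^{j(s-t)}<\infty\qquad\text{for }t>s.\quad\square$$

Being convex and bounded on bounded sets, $b$ is continuous. We identify $\ell^q$ with the dual of $\ell^p$, denote by $(e_n)$ the canonical basis of $\ell^p$, and put $a:=q^{1-p}/p$.

**Lemma 4.2.** *Let $\Omega_0$ be a countable dense subset of $\Omega$. There are $\xi_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$, $c_n\ge a\|\xi_n\|^p$ and $y_n\in\Omega_0$ such that, for every $g\in\ell^q$:*

*i) $g(\xi_n)-c_n+|g_n|\le b(g)+\lambda_n(g)$ for all $n$;*

*ii) for each $\eta>0$ there is a pair $(\xi,c)$ with $b(g)-\eta<g(\xi)-c\le b(g)$ such that, for each $y\in\Omega_0$, one has $(\xi_n,c_n,y_n)=(\xi,c,y)$ for infinitely many $n$.*

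*The points $x_n:=\xi_n+e_n$ are $1$-separated, and $c_n\ge a(\|x_n\|^p-1)$.*

*Proof.* For each $k\ge0$, choose a supporting affine function $g\mapsto g(\xi)-c$ of $b_k$ at each rational point of $\mathbb R^k$. Their supremum is $b_k$. Since $b_k\le\|\cdot\|^q$, each such pair satisfies
$$c\ge\sup_g\,[g(\xi)-\|g\|^q]=a\|\xi\|^p.$$
List all the triples $(\xi,c,y)$, $y\in\Omega_0$, each infinitely often, in such a way that the $n$th triple comes from some $b_k$ with $k<n$. Gaps can be filled with triples coming from $b_0$. Then $g(\xi_n)-c_n\le b_{n-1}(g)$, which gives i), while ii) follows from $b_k\uparrow b$. Finally, the $n$th coordinate of $x_n-x_k$ equals $1$ for $k<n$, and $\|x_n\|^p=\|\xi_n\|^p+1$. □

We call a family *superlinear* if $f(w,x)/\|x\|\to\infty$ as $\|x\|\to\infty$, uniformly in $w$. For such a family all the functions $f(w,\cdot)-g$ are coercive.

**Theorem 4.3.** *Assume that $X$ contains an isomorphic copy of $\ell^p$.*

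*i) For every separable metric space $\Omega$ there is a superlinear Lipschitz family such that, for every $g\in X^*$ and every admissible $t$,*
$$\mathcal H^t\big(\{w:\Sigma_g(w)\ne\emptyset\}\big)=0 .$$

*ii) For every bounded open convex set $\Omega\subseteq\mathbb R^l$ there is a superlinear Lipschitz family, affine in $w$, such that, for every $g\in X^*$ and every admissible $t$,*
$$\mathcal H^{2t}\big(\{w:\Sigma_g(w)\ne\emptyset\}\big)=0 .$$

*Proof.* Giving $f$ the value $\infty$ off a closed subspace, we may assume that $X$ is the $\ell^p$-sum of countably many copies of $\ell^p$. Its elements are written $u=(u_k)_{k\ge1}$. Let $\alpha=1$ in case i) and $\alpha=2$ in case ii). With the data of Lemma 4.2, put
$$F_k(w,u_k):=4^{-k}c_n+2^{-k}d(w,y_n)^\alpha\qquad\text{if }u_k=4^{-k/p}x_n,$$
and $F_k(w,u_k):=\infty$ if $u_k$ is not of this form. Define $f(w,u):=\sum_kF_k(w,u_k)$.

Each $F_k(w,\cdot)$ is nonnegative and has a closed discrete domain, so $f(w,\cdot)$ is lower semicontinuous. It is finite at $(4^{-k/p}x_1)_k$, and $f(w,u)\ge a(\|u\|^p-1)$. Moreover $f$ is Lipschitz in $w$, uniformly on its domain. In case ii) the function $f(w,u)-|w|^2$ is affine in $w$ and has the same minimizers, so it is enough to study $f$.

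Let $g=(g^k)_k\in X^*$ and put $h^k:=4^{k/q}g^k\in\ell^q$. Suppose that $u\in\Sigma_g(w)$. For each $k$, the component $u_k=4^{-k/p}x_n$ minimizes $F_k(w,\cdot)-g^k$. Thus its index $n$ minimizes
$$c_n-h^k(x_n)+2^kd(w,y_n)^\alpha .$$
The infimum of this expression over $n$ is at most $-b(h^k)$. This follows from Lemma 4.2 ii), the density of $\Omega_0$, and the fact that $h^k(e_n)\to0$. By Lemma 4.2 i), the minimizing index therefore satisfies
$$2^kd(w,y_n)^\alpha\le\lambda_n(h^k).$$
So for each $k$ the set $\{w:\Sigma_g(w)\neq\emptyset\}$ is covered by the closed balls with centers $y_n$ and radii $\rho_n:=(2^{-k}\lambda_n(h^k))^{1/\alpha}$. By (4), $\sum_n\rho_n^{\alpha t}\le2^{-kt}C_t$. Let $k\to\infty$. □

Theorems 3.1 and 4.3 combine into the characterization announced in the introduction.

**Corollary 4.4.** *Let $1<p\le2$, and assume that $X$ has $(A_p)$ and contains $\ell^p$. For a $\sigma$-compact metric space $\Omega$ the following assertions are equivalent:*

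*a) $\mathcal H^{1/(p-1)}(\Omega)=0$;*

*b) for every superlinear Lipschitz family and generic $g\in X^*$, all the functions $f(w,\cdot)-g$ are well-posed;*

*c) for every superlinear Lipschitz family there is at least one $g\in X^*$ such that $\varphi_g(w)$ is attained for all $w\in\Omega$.*

*If $\Omega$ is a bounded open convex subset of $\mathbb R^l$ and only semiconcave families are considered, then b) and c) are each equivalent to $l<2/(p-1)$.*

The corollary applies to $\ell^p$ for $1<p\le2$. With $p=2$ it applies to infinite dimensional Hilbert spaces and to $L^r[0,1]$, $1<r\le2$, which contains $\ell^2$. For $\ell^p$ and $L^p[0,1]$ with $p>2$, the same two theorems show that a) implies b), and that c) fails as soon as the Hausdorff dimension of $\Omega$ exceeds $1/(p-1)$.

Observe that in Theorem 4.3 ii) the function $(w,g)\mapsto-\varphi_g(w)$ is convex and continuous. At a point of Fréchet differentiability, minimizing sequences converge by Šmulian's argument, so the infimum is attained. Hence for $X=\ell^2$ and $l=2$ the points of Fréchet differentiability form a null set in *each* plane section $\Omega\times\{g\}$. This may be compared with the norm of [11], whose points of Fréchet differentiability form an Aronszajn null set, and with the positive results of [9].

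We close the section by showing that lines cannot be replaced by planes in Corollary 3.3.

**Proposition 4.5.** *There is a nonempty closed subset $A$ of the Hilbert space $\mathbb R^2\times\ell^2$ with the following property. For every $z\in\ell^2$ with $\|z\|\le1/4$, the set of $w\in\mathbb R^2$ for which $(w,z)$ has a nearest point in $A$ has area at most $4\pi$.*

*Proof.* Use Lemma 4.2 with $p=2$, $a=1/4$ and $\Omega=\mathbb R^2$. For the indices with $c_n\le3/16$ put
$$t_n:=\big(\tfrac14+4c_n-\|\xi_n\|^2\big)^{1/2}\in[\tfrac12,1].$$
The corresponding points $(y_n,\xi_n+t_ne_n)$ form a $\frac12$-separated set $A$. Write $z=2g$. The squared distance from $(w,z)$ to the $n$th point is
$$|w-y_n|^2+4\big(c_n-g(\xi_n)-t_ng_n\big)+\tfrac14+4\|g\|^2 .$$
For $\eta<1/16$, the pair in Lemma 4.2 ii) satisfies $c<g(\xi)+\eta\le\sqrt c/4+\eta$, whence $c\le3/16$. So the infimum of the squared distances is at most $\frac14+4\|g\|^2-4b(g)$. By Lemma 4.2 i), the $n$th point can be nearest only if $|w-y_n|^2\le4\lambda_n(g)$. It remains to use $\sum\lambda_n(g)\le1$. □

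## 5. Linear images of nonconvex cones

We begin with finite dimensions, where the generic closedness found in [1] requires no convexity.

**Proposition 5.1.** *For every closed cone $P\subseteq\mathbb R^n$, the image $L(P)$ is closed for all $L$ in an open dense set of linear maps from $\mathbb R^n$ to $\mathbb R^m$.*

*Proof.* For each of the $2n$ functionals $h(x)=\pm x_i$, the set $P_h:=\{x\in P:h(x)=\|x\|_\infty=1\}$ is compact. Hence $Z_h:=\{L:0\in L(P_h)\}$ is closed. Let $L$ lie outside the boundaries of all the $Z_h$. If $L$ belongs to no $Z_h$, then $|Lx|\ge c\|x\|$ on $P$ for some $c>0$, and $L(P)$ is closed. Otherwise $L$ is interior to some $Z_h$. Then for each small $y$ the map $x\mapsto Lx-h(x)y$ belongs to $Z_h$, which means that $y\in L(P_h)$. Thus $L(P)=\mathbb R^m$. □

In $\ell^p$ some restriction is needed already for $m=2$. Indeed, let $P$ be the closed cone $\bigcup_n\mathbb R_+e_n$. Since $Le_n\to0$, the maps $L$ for which some $Le_n$ points into a given open arc form an open dense set. So a generic image of $P$ is a dense countable union of rays, which is not closed.

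Let us say that a set $A$ has *free disposal* if $A+K\subseteq A$ for some convex cone $K$ with nonempty interior. Epigraphs of Lipschitz functions are typical examples. For this class there is a complete answer, for every $p\in(1,\infty)$.

**Theorem 5.2.** *Assume that $X$ has $(A_p)$ and contains $\ell^p$, and let $m\ge1$.*

*i) Every closed set with free disposal has a closed image under a generic continuous linear map $X\to\mathbb R^m$ if and only if $m<s+1$.*

*ii) Every closed cone $A$ with free disposal has a closed image, that is, satisfies $\operatorname{Rec}(L(A))=L(\operatorname{Rec}(A))$, under a generic continuous linear map $L:X\to\mathbb R^m$ if and only if $m<s+2$.*

*The sufficiency holds in every infinite dimensional space with $(A_p)$. In the necessity, the image fails to be closed for all $L$ in a nonempty open set.*

*Proof of sufficiency.* Let $A\neq\emptyset$. The surjections form an open dense set, and a locally meagre set is meagre. So it suffices to work near a surjection $L_0$. The set $L_0(\operatorname{int}K)$ is open, and we choose coordinates in $\mathbb R^m$ whose basis vectors belong to it. Maps close to $L_0$ have uniformly bounded right inverses. Therefore $\mathbb R^m_+\subseteq L(K)$ for all $L$ in an open neighborhood $U$ of $L_0$.

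For $L\in U$ and $y\in\mathbb R^m$ put
$$f_L(y,x):=\max_i\,\big((Lx)_i-y_i\big)\quad\text{for }x\in A,$$
and $f_L(y,x):=\infty$ for $x\notin A$. Since $L(A)+\mathbb R^m_+\subseteq L(A)$, one has $y\in L(A)$ if and only if $f_L(y,x)\le0$ for some $x$. If $y\in\operatorname{cl}L(A)$, then $\inf f_L(y,\cdot)\le0$. Hence $L(A)$ is closed provided each of these infima is either $-\infty$ or attained.

Let $\mathbf 1:=(1,\dots,1)$. Adding a multiple of $\mathbf 1$ to $y$ changes $f_L$ by a constant. Thus we need only consider $y$ in $\Omega:=\mathbf 1^\perp$. If $A$ is a cone, homogeneity allows us to take $\Omega:=\{y\in\mathbf 1^\perp:|y|\in\{0,1\}\}$ instead. In both cases the bound on $m$ gives $\mathcal H^s(\Omega)=0$.

Let $G_1$ be the set of $L\in U$ with $\inf f_L(0,\cdot)=-\infty$. Let $G_2$ be the set of $L\in U$ for which all the $f_L(y,\cdot)$, $y\in\Omega$, are coercive and well-posed. Note that neither coercivity nor finiteness of the infimum depends on $y$. So $L(A)$ is closed for every $L\in G_1\cup G_2$.

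The set $G_1$ is a $G_\delta$, since the infimum is upper semicontinuous in $L$. So is $G_2$, by Lemma 2.1 with parameter $(L,y)$ and the $\sigma$-compactness of $\Omega$. Finally, replacing $L$ by $L-g(\cdot)\mathbf 1$ replaces $f_L$ by $f_L-g$. By Lemma 2.2 and Theorem 3.1, this map lies in $G_1\cup G_2$ for generic small $g$. Thus $G_1\cup G_2$ is a dense $G_\delta$ in $U$.

*Proof of necessity.* We first treat cones. Suppose that $l:=m-2\ge s$. Then $l$ is an admissible exponent, since for $p>2$ we have $l\ge1>s$. Every closed subspace of finite codimension in $X$ contains $\ell^p$. After renorming we may therefore write
$$X=\mathbb R\times\mathbb R^l\times\mathbb R\times Y,$$
where $Y$ contains $\ell^p$ isometrically. For $g\in Y^*$, the symbols $b(g)$ and $\lambda_n(g)$ refer to the restriction of $g$ to $\ell^p$.

Apply Lemma 4.2 to the closed unit ball of $\mathbb R^l$. Since $c_n\ge a\|\xi_n\|^p$, there is $R\ge1$ such that $\|x_n\|\le R$ whenever $g(\xi_n)-c_n>-1$ for some $g$ with $\|g\|\le1$. Keep only the indices with $\|x_n\|\le R$. Lemma 4.2 remains valid for $\|g\|\le1$ and $\eta<1$. Choose $\kappa\ge8$ such that $(32/\kappa)^lC_l<3^{-l}$, and define
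$$z_n:=(1,y_n,c_n,x_n),\qquad K:=\{(r,y,\tau,x):\tau\ge\kappa(|r|+|y|+\|x\|)\},$$
$$A:=\operatorname{cl}\Big(\bigcup_n\mathbb R_+z_n+K\Big).$$
This is a closed cone with free disposal.

Every linear map close enough to the projection onto $\mathbb R^m$ becomes, after composition with an automorphism of $\mathbb R^m$,
$$L(r,y,\tau,x)=(r+h(x),\ y+Tx,\ \tau-g(x)),\qquad\|h\|,\|T\|,\|g\|\le\frac1{2R}.$$
We show that $L(A)$ is not closed. By the intermediate value theorem there is $\mu\in[0,1]$ with $\mu=b(g')$, where $g':=g-\mu h$; note that $\|g'\|\le1$. Put $\lambda_n:=\lambda_n(g')$ and $\psi(r,y,\tau):=\tau+\mu r$. Lemma 4.2 i) gives
$$\psi(Lz_n)=c_n-g'(x_n)+b(g')\ge-\lambda_n .\tag{5}$$
If $k\in K$ has third component $\tau$, then $\psi(Lk)\ge\tau/2$, and each of the first two components of $Lk$ has norm at most $\tau/\kappa$.

For $|v|\le1/3$ consider the point $P(v):=(1,v,-\mu)$, at which $\psi$ vanishes. We claim that $P(v)\in\operatorname{cl}L(A)$. Take a pair $(\xi,c)$ from Lemma 4.2 ii) for $g'$ and $\eta<1$. Since $e_n\to0$ weakly, $\operatorname{cl}L(A)$ contains
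$$(1+h(\xi),\ y+T\xi,\ c-g(\xi))$$
for every $y$ in the unit ball. Choose $y:=(1+h(\xi))v-T\xi$, which lies in this ball, and divide by $1+h(\xi)\in[\frac12,\frac32]$. We get a point of $\operatorname{cl}L(A)$ whose first two components are $1$ and $v$ and at which $0\le\psi\le2\eta$. Letting $\eta\to0$ proves the claim.

Suppose now that $P(v)=Lu$ with $u\in A$. Write $u=\lim_i(\rho_iz_{n_i}+k_i)$ with $\rho_i\ge0$ and $k_i\in K$, and let $\tau_i$ be the third component of $k_i$. From (5), and then from the first components, we obtain
$$\tau_i\le2\rho_i\lambda_{n_i}+o(1),\qquad|\rho_i(1+h(x_{n_i}))-1|\le\frac{\tau_i}\kappa+o(1)\le\frac{\rho_i}4+o(1).$$
Hence we may assume that $\rho_i\to\rho\in[4/7,4]$. If $n_i\to\infty$ along a subsequence, then $\lambda_{n_i}\to0$ and so $k_i\to0$. This forces $(x_{n_i})$ to converge, which is impossible for a separated sequence.

So we may assume that $n_i=n$ for all $i$, and then $\tau_i\le8\lambda_n+o(1)$. Put
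$$v_n:=\frac{y_n+Tx_n}{1+h(x_n)},\qquad\theta:=\rho(1+h(x_n)).$$
We have $|v_n|\le3$, and the first two components give
$$|\theta-1|\le8\lambda_n/\kappa,\qquad|v-\theta v_n|\le8\lambda_n/\kappa .$$
Thus $|v-v_n|\le32\lambda_n/\kappa$. By (4) and the choice of $\kappa$, the balls so described have total volume smaller than that of the ball $|v|\le1/3$. Therefore some $P(v)$ is not in $L(A)$.

For i), suppose that $l:=m-1\ge s$. Delete the coordinate $r$, and take $z_n:=(y_n,c_n,x_n)$ and $A:=\operatorname{cl}\bigcup_n(z_n+K)$. Put $h:=0$, $\mu:=b(g)$ and $P(v):=(v,-\mu)$. The choice $y=v-T\xi$ shows as before that $P(v)\in\operatorname{cl}L(A)$. If $P(v)=Lu$ with $u=\lim_i(z_{n_i}+k_i)$, the last components give $\tau_i\le2\lambda_{n_i}+o(1)$. Again $n_i=n$ along a subsequence, and $|v-y_n-Tx_n|\le2\lambda_n/\kappa$. The same comparison of volumes completes the proof. □

In an infinite dimensional Hilbert space, the generic equality for cones with free disposal thus holds for maps into $\mathbb R^2$ and fails for maps into $\mathbb R^3$. In $\ell^p$ the allowed dimension tends to infinity as $p\downarrow1$.

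## 6. Conclusion

A generic linear perturbation can replace bounded and asymptotic compactness as long as the parameter space is small, and the allowed size is governed by the behavior of the norm along weakly convergent sequences. In spaces with $(A_p)$ that contain $\ell^p$, the thresholds for linear images are exact for all $p$, and those for marginal functions are exact for $p\le2$.

For $p>2$ we have found the critical dimension for marginal functions, but we have not decided the case where $\Omega$ has Hausdorff dimension exactly $s$ and $\mathcal H^s(\Omega)>0$. The first construction in Lemma 4.1 loses its convexity when $s<1$. For the same reason, the case of one semiconcave parameter remains open when $p=3$.
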